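# A DIRECT PROOF OF THE CONVERGENCE THEOREM FOR TWO FENCHEL DUALS OF A CONVEX CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

A convex optimal control problem is considered with a reflexive control space, an invertible control-to-state map, and either a coercive cost or a bounded control region. Outrata and Jarušek showed that the adjoint map sends maximizing sequences of one Fenchel dual of this problem to maximizing sequences of another. These converge weakly if the second dual satisfies a stability condition and its negative cost is strictly convex. The theorem is proved here from separation, weak compactness and the Banach–Steinhaus theorem alone, and without its density hypothesis. It then applies directly to a parabolic problem which previously needed a separate treatment.

## 0. INTRODUCTION

A convex control problem can be dualized by perturbing either the trajectory or the control. Perturbing the trajectory in a large space, such as $L_2$, gives a dual $(\mathscr D')$ which is convenient for computation but may have no solution. Perturbing the control gives a dual $(\tilde{\mathscr D})$ which is solvable under mild conditions but harder to evaluate. The main theorem of Outrata and Jarušek [7, Prop. 2.4] says when maximizing the first dual yields weak convergence to the solution of the second.

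The proof in [7] takes the absence of a duality gap from [8] and compares the two duals through a third one, using a density hypothesis. It then derives continuity of the extremal-value functional from the stability condition, and Gâteaux differentiability from [4]. Finally it passes to rotundity of the conjugate by the theory of Asplund and Rockafellar [1]. The general treatment of dual maximizing sequences in [10] also rests on continuity of the extremal-value functional. A recent close relative is due to Lu, Su and Tan [6, Props. 2.2 and 3.6]. It concerns strongly convex costs in finite dimensions and uses biconjugacy and local boundedness of subdifferentials.

Our proof needs no extremal-value functional, no third dual, and no calculus of conjugates or subdifferentials. One separation closes the duality gap. Then one inequality, which merely restates the definition of the second dual cost, both bounds the sequence and identifies its limit. We use only the following textbook facts (cf. [3]).

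**(A)** A point outside a closed convex subset of a normed space can be strictly separated from it. Consequently, closed convex sets are weakly closed, and convex lower semicontinuous (l.s.c.) functionals are weakly l.s.c.

**(B)** A bounded sequence in a reflexive Banach space, or in its dual, has a weakly convergent subsequence.

**(C)** A pointwise bounded sequence of continuous linear functionals on a Banach space is bounded in norm.

The individual devices have earlier sources. Prop. 1.1 is the classical closedness argument (cf. [4], [10]), with the biconjugate theorem replaced by the separation behind it. Prop. 2.1 is the comparison of [7, Prop. 2.2], made directly in the large space; a finite-dimensional counterpart occurs in [6]. The use of (C) to exploit an absorbing set follows Attouch and Brezis [2], and the link between such conditions and bounded dual level sets goes back to [9]. What we contribute is the reduction of the whole theorem to these steps.

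Notation is close to that of [7]. All spaces are real, $\theta$ is the zero vector, $X^*$ is the normed dual of $X$, $\mathscr L[X,Y]$ is the space of continuous linear maps, and $\rightharpoonup$ denotes weak convergence. A sequence is *maximizing* if its costs tend to the supremum of the problem.

## 1. THE PROBLEM AND ITS FIRST DUAL

We study the problem

$$(\mathscr P)\qquad J(u,\Pi u)\to\inf\quad\text{subj. to}\quad u\in\omega,\ \ \Pi u\in K,$$

with infimum $\mu$, under the following assumptions.

(i) $U$ is a reflexive Banach space, $Y$ is a Banach space continuously embedded in a Banach space $V$, and $\Pi\in\mathscr L[U,Y]$.

(ii) $\omega\subset U$ and $K'\subset V$ are closed and convex, and $K=K'\cap Y$.

(iii) $J:U\times V\to(-\infty,+\infty]$ is convex, l.s.c. and finite on $\omega\times K'$.

(iv) A feasible control exists.

(v) Either $\omega$ is bounded, or there is $\varrho_0>0$ such that $J(u,\Pi u-p)\to+\infty$ as $\|u\|\to\infty$, $u\in\omega$, uniformly for $\|p\|_V\le\varrho_0$.

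These hold in the setting of [7, Prop. 2.4], where our $V$ is called $V_1$. It is assumed there in addition that $V$ is reflexive, that $\omega\times K'\subset\operatorname{int}\operatorname{dom}J$, and that $Y$ and $K$ are dense in $V$ and $K'$, respectively. We need none of this.

The first dual is

$$(\mathscr D')\qquad d(p^*)=\inf_{u\in\omega,\ y\in K'}\big[J(u,y)-\langle p^*,\Pi u-y\rangle\big]\to\sup\quad\text{subj. to}\quad p^*\in V^*.$$

By the definition of a conjugate, $d(p^*)$ is the cost $-\mathscr S'^*(\Pi^*p^*,-p^*)$ of [7], where $\mathscr S'$ equals $J$ on $\omega\times K'$ and $+\infty$ elsewhere.

**Proposition 1.1.** Under (i)–(v), problem $(\mathscr P)$ has a solution, $\mu$ is finite, and $\sup d=\mu$.

Proof. Consider the convex set

$$E=\{[\Pi u-y,\ r]\in V\times\mathbb R\mid u\in\omega,\ y\in K',\ r\ge J(u,y)\}.$$

Let $[p_k,r_k]\in E$, $p_k\to\theta$ and $r_k\to\alpha\in[-\infty,+\infty)$. Choose $u_k\in\omega$ with $\Pi u_k-p_k\in K'$ and $J(u_k,\Pi u_k-p_k)\le r_k$. By (v), $\{u_k\}$ is bounded. By (B), along a subsequence $u_k\rightharpoonup u$, and so $\Pi u_k-p_k\rightharpoonup\Pi u$ in $V$. By (A),

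$$u\ \text{is feasible and}\ J(u,\Pi u)\le\alpha.\tag{1.1}$$

Taking $p_k=\theta$ and $r_k\to\mu$, we see that $\mu$ is attained, and hence finite. Thus $[\theta,\mu]\in E$, and $d\le\mu$.

Now fix a real $\alpha<\mu$. By (1.1), $[\theta,\alpha]$ is not in the closure of $E$. Hence (A) gives $p^*\in V^*$ and $\lambda\in\mathbb R$ with

$$\lambda r-\langle p^*,p\rangle>\lambda\alpha\quad\text{for all }[p,r]\in E.$$

The point $[\theta,\mu]$ shows that $\lambda>0$. Dividing by $\lambda$, we get $d(p^*/\lambda)\ge\alpha$. □

## 2. THE SECOND DUAL AND THE CONVERGENCE THEOREM

As in [7, Sec. 2], we add one structural assumption.

(vi) $U=W\times Z$ with reflexive Banach spaces $W$ and $Z$, $\omega=\tilde\omega\times\varkappa$, and $\Pi$ is an isomorphism of $U$ onto $Y$.

Write $\Pi[w,z]=\Pi_1w+\Pi_2z$ and $\Pi^{-1}y=[Dy,Py]$. For a differential system, $D$ is the differential operator and $Py$ is the initial state. For $p^*\in V^*$, the functional $\Pi_1^*p^*\in W^*$ is $w\mapsto\langle p^*,\Pi_1w\rangle$. Put

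$$M=\{[w,y]\mid w\in\tilde\omega,\ y\in K,\ Py\in\varkappa\},\qquad j(w,y)=J([w,Py],y).$$

By (iii), $j$ is finite on $M$. The second dual is

$$(\tilde{\mathscr D})\qquad \tilde d(v^*)=\inf_{[w,y]\in M}\big[j(w,y)-\langle v^*,w-Dy\rangle\big]\to\sup\quad\text{subj. to}\quad v^*\in W^*.$$

This is the cost $-\tilde{\mathscr S}^*(v^*,\theta,-D^*v^*)$ of [7], since $\tilde{\mathscr S}(w,z,y)$ equals $j(w,y)$ when $[w,y]\in M$ and $z=Py$, and equals $+\infty$ otherwise.

The stability conditions of [7] are

$$Dy_0\in\operatorname{int}\tilde\omega\ \text{ and }\ Py_0\in\varkappa\quad\text{for some }y_0\in K,\tag{2.1}$$

$$\theta\in\operatorname{int}\big(\tilde\omega-D(K\cap P^{-1}\varkappa)\big).\tag{2.1a}$$

Each makes $\{w-Dy\mid[w,y]\in M\}$ a neighbourhood of $\theta$. We use only that this set is absorbing:

$$\text{for each }e\in W\text{ there are }t>0\text{ and }[w,y]\in M\text{ with }w-Dy=te.\tag{2.2}$$

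**Proposition 2.1.** Under (i)–(vi), $\tilde d\le\mu$ on $W^*$, and $d(p^*)\le\tilde d(\Pi_1^*p^*)$ for every $p^*\in V^*$.

Proof. If $\hat u=[\hat w,\hat z]$ solves $(\mathscr P)$, then $[\hat w,\Pi\hat u]\in M$ and $D\Pi\hat u=\hat w$. This pair gives $\tilde d\le\mu$.

For any $[w,y]\in M$ we have $[w,Py]\in\omega$, $y\in K'$ and

$$\Pi[w,Py]-y=\Pi_1(w-Dy).$$

Hence the infimum defining $\tilde d(\Pi_1^*p^*)$ is the infimum defining $d(p^*)$, restricted to the pairs $[u,y]$ with $u=[w,Py]$ and $[w,y]\in M$. □

We can now prove the theorem of Outrata and Jarušek.

**Proposition 2.2.** Assume (i)–(vi). Let $\{p_i^*\}$ be a maximizing sequence for $(\mathscr D')$, and put $v_i^*=\Pi_1^*p_i^*$.

(a) The sequence $\{v_i^*\}$ is maximizing for $(\tilde{\mathscr D})$, and $\sup\tilde d=\mu$.

(b) Let (2.2) hold, as it does under (2.1) or (2.1a). Then $\{v_i^*\}$ is bounded, and each of its subsequences has a further subsequence converging weakly to a solution of $(\tilde{\mathscr D})$.

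(c) If, in addition, $-\tilde d$ is strictly convex on its effective domain, then $(\tilde{\mathscr D})$ has exactly one solution $\hat v^*$, and $v_i^*\rightharpoonup\hat v^*$.

Proof. (a) By Props. 1.1 and 2.1, $\mu\ge\tilde d(v_i^*)\ge d(p_i^*)\to\mu$.

(b) The definition of $\tilde d$ gives

$$\langle v_i^*,w-Dy\rangle\le j(w,y)-\tilde d(v_i^*)\quad\text{for all }[w,y]\in M.\tag{2.3}$$

For fixed $[w,y]$, the right-hand side tends to the finite number $j(w,y)-\mu$. By (2.2), therefore, $\sup_i\langle v_i^*,e\rangle<+\infty$ for every $e\in W$. This applies to $-e$ as well, so $\{v_i^*\}$ is bounded by (C).

By (B), every subsequence has a further subsequence with a weak limit $v^*$. Passing to the limit in (2.3) gives

$$\mu\le j(w,y)-\langle v^*,w-Dy\rangle\quad\text{for all }[w,y]\in M.$$

Thus $\tilde d(v^*)\ge\mu$, and $v^*$ solves $(\tilde{\mathscr D})$.

(c) At the midpoint of two distinct solutions, $\tilde d$ would exceed $\mu$. So all the limits in (b) equal one point $\hat v^*$, and the whole sequence converges weakly to it. □

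**Remark 1.** The proofs of (b) and (c) work for every maximizing sequence of $(\tilde{\mathscr D})$. Strict convexity serves only to make the solution unique. Solvability of $(\tilde{\mathscr D})$, stated separately in [7, Prop. 2.1], is here a consequence of (b).

**Remark 2.** Let the trajectory be perturbed in a space $Y_1$ with $Y\subset Y_1\subset V$. The resulting dual cost is the infimum in $(\mathscr D')$ restricted to $y\in K'\cap Y_1$. It is at most $\mu$ everywhere and at least $d(p^*)$ at $p^*\in V^*$. Hence $\{p_i^*\}$ is maximizing for this dual too, with no density assumption.

**Remark 3.** In the Bolza problem of [7, Sec. 3], stability is obtained from the condition that $\Pi\omega-K$ is a neighbourhood of $\theta$ in $Y$. This condition also implies (2.2). Indeed, given $e\in W$, write $t\Pi_1e=\Pi[w,z]-y$ with $t>0$, $[w,z]\in\omega$ and $y\in K$. Applying $\Pi^{-1}$ gives $te=w-Dy$ and $Py=z\in\varkappa$.

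## 3. APPLICATION TO A PARABOLIC SYSTEM WITH A STATE-SPACE CONSTRAINT

In [7, Sec. 4] the comparison of the duals is carried out a second time for a parabolic problem, because there $\Pi$ is not onto the chosen response space. By Remark 2 we may simply take $Y$ to be the range of $\Pi$.

Let $\Omega$ be a bounded smooth domain and $Q=(0,1)\times\Omega$. Let $A=\sum_{k,l}\partial_k a_{kl}\partial_l$ be uniformly elliptic, with $a_{kl}=a_{lk}\in W^1_\infty(Q)$. For each $u\in L_2(Q)$, the equation

$$\partial y/\partial t=Ay+u$$

with zero initial and Dirichlet data has a unique solution $y_u$. The map $\Pi u=[y_u,\ y_u(1,\cdot)]$ is linear and continuous from $L_2(Q)$ into $V=L_2(Q)\times L_2(\Omega)$ (cf. [5]). It is injective, since the equation recovers $u$ from $y_u$. Let $Y$ be its range, with the norm $\|\Pi u\|_Y=\|u\|$.

Put $U=W=\tilde\omega=L_2(Q)$ and $Z=\varkappa=\{\theta\}$, and identify $W^*$ with $W$. Given $\varepsilon,\eta>0$, $\tilde x\in L_2(\Omega)$ and a nonnegative $a\in C^0(\bar Q)$, set

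$$J(u,y)=\tfrac12\|u\|^2+g(y),\qquad g(y)=\tfrac\varepsilon2\|y_1\|^2+\tfrac\eta2\|y_2-\tilde x\|^2,$$

$$K'=\{[y_1,y_2]\in V\mid y_1\le a,\ \ y_2\le a(1,\cdot)\ \text{a.e.}\}.$$

The control $\theta$ is feasible and $J(u,y)\ge\frac12\|u\|^2$, so (i)–(vi) hold. Condition (2.1) holds because $\tilde\omega=W$. Let $\hat u$ be an optimal control.

**Proposition 3.1.** For this problem, let $\{p_i^*\}$ be maximizing for $(\mathscr D')$, and put $v_i^*=\Pi^*p_i^*$. Then $\{v_i^*\}$ is maximizing for $(\tilde{\mathscr D})$, the unique solution of $(\tilde{\mathscr D})$ is $\hat u$, and

$$\|v_i^*-\hat u\|^2\le2\big(\mu-d(p_i^*)\big)\to0.$$

Proof. The first assertion is Prop. 2.2(a). The choice $w=v^*$, $y=\Pi\hat u$ in the definition of $\tilde d$ gives

$$\tilde d(v^*)\le\tfrac12\|v^*\|^2+g(\Pi\hat u)-\langle v^*,v^*-\hat u\rangle=\mu-\tfrac12\|v^*-\hat u\|^2 .$$

A solution exists by Prop. 2.2(b), and this inequality forces it to be $\hat u$. The estimate follows from the same inequality and Prop. 2.1. □

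Together with Remark 2, this gives [7, Prop. 4.1] for the problem above, with convergence in norm. The quadratic estimate is the analogue, anticipated in [7, Sec. 4], of the corollary to [7, Prop. 3.4].

## CONCLUSION

The convergence theorem of [7] does not require any regularity theory for the extremal-value functional. Coercivity permits the separation which closes the duality gap. The second dual cost is an infimum over a smaller set than the first, so it inherits maximizing sequences. Under the stability condition, inequality (2.3) bounds these sequences and shows that their weak subsequential limits are optimal, and strict convexity makes the limit unique.
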